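\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Short Proof of Sublinear Optimal Value Estimation \\
in General Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value $V^*$ of the best policy in a linear contextual bandit can be estimated from far fewer samples than the model has parameters. Lee, Kong, Pacchiano, Muthukumar and Brunskill proved this for sub-Gaussian contexts, using a moment-based estimator whose sample size grows as $\sqrt d$ in the dimension $d$. Their analysis counts overlapping pairs of subsamples and applies a Hanson--Wright inequality for vectors with dependent coordinates. We give a short proof for the same estimator that needs neither step. Centering the samples splits the error into orthogonal terms, and each term is bounded directly from the definition of a sub-Gaussian vector. The proof removes a fourth-moment assumption and improves the dependence on the polynomial degree. As an application, we show that a symmetrized estimator reaches accuracy $\epsilon$ with $\OO(K^3\sqrt d/\epsilon^2)$ samples at constant confidence, where $K$ is the number of actions. This disproves their conjecture that exponential dependence on $1/\epsilon$ is necessary.
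\end{abstract}

\section{Introduction}

Before spending samples on learning a policy for a contextual bandit, one may want to know how good the best policy is. If its value $V^*$ is low, the effort is better spent on new features or new actions. Such a check is useful only if it costs much less than learning, which in a linear model of dimension $d$ takes order $d$ samples.

Kong, Valiant and Brunskill~\cite{KVB20} showed that order $\sqrt d$ samples suffice for disjoint linear bandits with Gaussian contexts of known covariance. Lee, Kong, Pacchiano, Muthukumar and Brunskill~\cite{LKP23} obtained the same dependence on $d$ for general sub-Gaussian features with known low-order moments. They replace the maximum over $K$ actions by a polynomial of degree $t$ and estimate each monomial by an average over subsamples. The difficulty in their main theorem is a variance bound, which must lose only $\sqrt d$ for each power of the sample size and must not grow exponentially in $t$. Their proof combines a counting argument with a tail inequality for quadratic forms in dependent variables. This paper asks: \textit{does the bound follow from elementary moment calculations alone?} We show that it does.

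\subsection{Contributions}

Our main contribution is a short, self-contained proof of \cite[Theorem~1]{LKP23} for the original estimator. The version we prove (Theorem~\ref{thm::main}) is slightly stronger. The proof, in Appendix~\ref{app::main}, consists of two lemmas followed by the usual median argument, and it quotes no concentration inequality beyond Chebyshev's. It simplifies the original in two places.

First, \cite{LKP23} expand the variance over pairs of subsamples, treat disjoint and overlapping pairs separately, and count the pairs with each size of overlap. We center the samples before squaring. All cross terms then vanish, so there are no pairs to count, and the same expansion shows that the estimator is unbiased.

Second, \cite{LKP23} control an overlap by embedding a bilinear form in a quadratic form on $\R^{2d}$. They prove that the stacked vector is sub-Gaussian, bound a Frobenius norm under a fourth-moment assumption, apply Zajkowski's Hanson--Wright inequality~\cite{Zaj20}, and integrate the tail to recover moments. We replace this entire chain by conditioning on one of the two arguments of the bilinear form, which are independent.

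Our second contribution is an application, which the main proof does not use. The sample complexity in \cite[Corollary~1]{LKP23} is exponential in $1/\epsilon$, and it is conjectured there that this cannot be improved in general. By applying our argument to the whole polynomial at once, we show that $\OO(K^3\sqrt d\log(1/\delta)/\epsilon^2)$ samples suffice at failure probability $\delta$ (Theorem~\ref{thm::poly}).

\subsection{Related Work}

Sublinear estimation of $V^*$ began with \cite{KVB20}, building on the estimators of Kong and Valiant~\cite{KV18} for explained variance in regression. The closest work to ours is \cite{LKP23}, later published as \cite{LKP24}. Our comparisons and statement numbers refer to the arXiv version, and we know of no other approach to its main theorem. Algorithm~\ref{alg::estimator} is theirs. From their proof we keep the use of two independent contexts to write a square, the use of bounded mean rewards to discard factors, and the final median and union bound. Meisami~\cite{Mei26} studies value estimation for a fixed action set without contexts, where the rates depend on the geometry of that set.

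Our tools are classical. The orthogonal expansion is the decomposition of Hoeffding~\cite{Hoe48} and Efron and Stein~\cite{ES81}, which here amounts to multiplying out a product. Conditioning on one argument of a decoupled bilinear form is a standard step (see \cite[Chapter~6]{Ver18}). In the application, the terms of the expansion are expressed through derivatives of the target functional, as in Zhou, Li and Zhang~\cite{ZLZ21} and Chang and Kuchibhotla~\cite{CK26}. The band-limited smoothing used there goes back to Bernstein and Jackson; for frequency truncation in functional estimation, see Zhou and Li~\cite{ZL19}.

\section{Preliminaries}\label{sec::prelim}

\paragraph{Notation}
Write $[m]=\{1,\ldots,m\}$ and let $\binom{[m]}{s}$ be the family of its $s$-element subsets. The elements of such a subset $\ell$ are listed as $\ell_1<\cdots<\ell_s$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $\I_d$, and $\|Z\|_{L^2}=(\E Z^2)^{1/2}$. For a vector $\alpha$ of $K$ nonnegative integers, put $|\alpha|=\sum_a\alpha_a$ and $z^\alpha=\prod_a z_a^{\alpha_a}$. Empty products equal $1$. As in \cite{LKP23}, failure probabilities satisfy $0<\delta\le 1/e$.

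\paragraph{Setting}
Each round brings an independent copy of a context $X\in\XX$ and a reward vector $Y\in\R^K$. The learner sees $X$, picks $a\in[K]$ and observes $Y(a)$. For a known map $\phi:\XX\times[K]\to\R^d$ and an unknown $\theta\in\R^d$, the mean rewards and the optimal value are
\[
z_a(x):=\E[Y(a)\mid X=x]=\ip{\theta}{\phi(x,a)},
\qquad
V^*:=\E_X\max_{a\in[K]}z_a(X).
\]
We write $z(x)=(z_1(x),\ldots,z_K(x))$. Each feature vector is sub-Gaussian with parameter $\tau$, which by the definition used in \cite{LKP23} means
\begin{equation}\label{eq::subg}
\E|\ip{\phi(X,a)}{v}|^r\le\big(\tau\sqrt r\,\|v\|\big)^r
\qquad\text{for all } v\in\R^d,\ r\ge1.
\end{equation}
The features may be arbitrarily dependent across coordinates and across actions. Of the noise we require only $\var(Y(a)\mid X)\le2\sigma^2$. This holds in \cite{LKP23}, where the noise is independent of $X$ and sub-Gaussian with parameter $\sigma$.

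\begin{assumption}\label{asmp::cov}
The matrix $\Sigma:=\frac1K\sum_{a\in[K]}\E[\phi(X,a)\phi(X,a)^\top]$ is known, and $\Sigma\succeq\rho\I_d$ for some $\rho>0$.
\end{assumption}

Following \cite{LKP23}, we regard $\tau$, $\sigma$ and $\rho$ as constants. They enter our bounds only through
\[
\kappa:=\sqrt2\,(1+2\sigma^2)\,\tau^2/\rho .
\]

\section{Information-Theoretic Results}\label{sec::info}

We first recall the estimator and state its guarantee. We then describe a variant whose sample complexity is polynomial in $1/\epsilon$.

\subsection{The Moment-Based Estimator}\label{sec::moment}

The estimator targets $\E_X\,p_t(z(X))$, where $p_t$ is a polynomial close to the maximum.

\begin{definition}[\cite{LKP23}]\label{def::poly}
Let $t\ge1$. A polynomial $p_t(z)=\sum_{|\alpha|\le t}c_\alpha z^\alpha$ is a $(\zeta,c_{\max})$-polynomial approximator if $|p_t(z(x))-\max_a z_a(x)|\le\zeta$ for every $x\in\XX$ and $|c_\alpha|\le c_{\max}$ for every $\alpha$.
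\end{definition}

Algorithm~\ref{alg::estimator} estimates each moment $S_\alpha:=\E_X\,z(X)^\alpha$ separately.\footnote{We make the rounding of $q$ and $m$ explicit. The normalization in \eqref{eq::estimator} is the binomial coefficient used in the proofs of \cite{LKP23}; their pseudocode misprints it as a fraction.} For $s=|\alpha|$, let $a_{(1)}\le\cdots\le a_{(s)}$ list each action $a$ exactly $\alpha_a$ times, so that $S_\alpha=\E_X\prod_{j\in[s]}\ip{\theta}{\phi(X,a_{(j)})}$. The algorithm replaces the $s$ copies of $\theta$ by unbiased estimates from $s$ different samples. Throughout, $\E_X$ averages over a fresh context with the data held fixed. As in \cite{LKP23}, the joint moments of the features up to degree $t$ are taken as known, so these averages can be computed.

\begin{algorithm}[t]
\caption{Moment-Based Estimator of \cite{LKP23}}\label{alg::estimator}
\begin{algorithmic}[1]
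\STATE \textbf{Input}: sample size $n$, failure probability $\delta$, polynomial $p_t(z)=\sum_{|\alpha|\le t}c_\alpha z^\alpha$.
\STATE Put $q=\lceil48\log(1/\delta)\rceil$ and $m=\lfloor n/q\rfloor$. Replace $\phi$ by $\Sigma^{-1/2}\phi$.
\STATE For each $k\in[q]$ and $i\in[m]$, play a uniformly random action in a new round. Record its feature vector $\phi_i^k$ and its reward $y_i^k$.
\STATE For each $k\in[q]$ and each $\alpha$ with $s:=|\alpha|\le t$, compute
\begin{equation}\label{eq::estimator}
\hat S^k_{m,\alpha}:=\binom ms^{-1}\sum_{\ell\in\binom{[m]}s}\E_X\prod_{j\in[s]}\ip{y^k_{\ell_j}\phi^k_{\ell_j}}{\phi(X,a_{(j)})}.
\end{equation}
\STATE \textbf{Return} $\hat S_n:=\sum_{|\alpha|\le t}c_\alpha\median_{k\in[q]}\hat S^k_{m,\alpha}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asmp::bounded}
The mean rewards satisfy $z(x)\in[-1,1]^K$ for every $x\in\XX$.
\end{assumption}

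\begin{theorem}\label{thm::main}
Under Assumptions~\ref{asmp::cov} and~\ref{asmp::bounded}, run Algorithm~\ref{alg::estimator} with a $(\zeta,c_{\max})$-polynomial approximator of degree $t$ and with $n\ge49\,t\log(1/\delta)$. Then, with probability at least $1-(et/K+e)^K\delta$,
\[
|V^*-\hat S_n|\le\zeta+c_{\max}\,(et/K+e)^K\sum_{s=1}^t\left(\frac{Ct^2\sqrt d}{n}\log(1/\delta)\right)^{s/2},
\]
where $C=1568\,e\kappa$.
\end{theorem}

Theorem~\ref{thm::main} implies \cite[Theorem~1]{LKP23} in full. That statement has $t^3$ in place of $t^2$, and an extra factor $t$ both in front of the sum and in the failure probability. It also assumes $n\ge96\,t\log(1/\delta)$, centered features, sub-Gaussian noise and a fourth-moment condition (Assumption~2 there). In both statements the constant $C$ absorbs $\tau$, $\sigma$ and $\rho$. The proof is in Appendix~\ref{app::main}.

\subsection{Application: Polynomial Dependence on the Accuracy}\label{sec::application}

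The generic approximator in \cite{LKP23} has degree of order $1/\epsilon$ for fixed $K$, and its $c_{\max}$ is exponential in the degree. We avoid paying for these coefficients by letting the errors of different monomials cancel. This takes two changes to Algorithm~\ref{alg::estimator}: we average over ordered subsamples, and we take one median at the very end. With $(m)_s:=m(m-1)\cdots(m-s+1)$, define
\begin{equation}\label{eq::symmetric}
\begin{split}
\tilde S^k_{m,\alpha}&:=\frac1{(m)_s}\sum_{\substack{\ell_1,\ldots,\ell_s\in[m]\\ \text{distinct}}}\E_X\prod_{j\in[s]}\ip{y^k_{\ell_j}\phi^k_{\ell_j}}{\phi(X,a_{(j)})},\\
\tilde S_n&:=\median_{k\in[q]}\sum_{|\alpha|\le t}c_\alpha\tilde S^k_{m,\alpha}.
\end{split}
\end{equation}

\begin{theorem}\label{thm::poly}
For every $K$ and $\epsilon\in(0,1]$ there is a polynomial $p_t$ of degree at most $t=\OO(K^{3/2}/\epsilon)$ with the following property. Under Assumptions~\ref{asmp::cov} and~\ref{asmp::bounded}, we have $|V^*-\tilde S_n|\le\epsilon$ with probability at least $1-\delta$ whenever
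\[
n\ge\frac{C'K^3\sqrt d}{\epsilon^2}\log(1/\delta),
\]
where $C'$ depends only on $\kappa$.
\end{theorem}

For fixed $K$, this estimator uses known moments up to degree $\OO(1/\epsilon)$, just as \cite[Corollary~1]{LKP23} does. Hence the exponential dependence in that corollary is not necessary. The proof is in Appendix~\ref{app::poly}.

\section{Discussion}

The proof isolates the source of the $\sqrt d$ rate: two independent sub-Gaussian vectors have an inner product of order at most $\sqrt d$. Sub-Gaussianity is used only for that fact, and the observed samples enter only through their mean and covariance. Both theorems concern sample complexity, and we make no claim of computational efficiency. We have not optimized the factor $K^3$ in Theorem~\ref{thm::poly}. It would be interesting to determine the correct dependence on $K$, and the number of unlabeled contexts needed when the feature moments are unknown.

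\appendix

\section{Proofs of Results in Section~\ref{sec::moment}}\label{app::main}

\subsection{Proof Mechanism}

After centering, the error of \eqref{eq::estimator} is a sum of orthogonal terms, one for each nonempty set of samples. There are at most $(em/u)^u$ sets of size $u$. Each lies in at most a fraction $(s/m)^u$ of the subsamples, and each occurrence has second moment at most $(\kappa u\sqrt d)^u$. Multiplying the count, the squared fraction and the second moment gives $(e\kappa s^2\sqrt d/m)^u$.

\subsection{Proof of Theorem~\ref{thm::main}}

From now on $\phi$ and $\theta$ denote the whitened quantities $\Sigma^{-1/2}\phi$ and $\Sigma^{1/2}\theta$. This leaves $z(x)$ unchanged, and \eqref{eq::subg} holds with $\tau_0:=\tau/\sqrt\rho$ in place of $\tau$.

Fix a batch $k$ and omit it from the notation. We have $\E[\phi_i\phi_i^\top]=\I_d$ and $\E[y_i\mid\phi_i]=\ip{\theta}{\phi_i}$. Assumption~\ref{asmp::bounded} gives $\E[y_i^2\mid\phi_i]\le\gamma:=1+2\sigma^2$. Therefore the vectors $\xi_i:=y_i\phi_i-\theta$ are i.i.d., with
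\[
\E\,\xi_i=0,
\qquad
\Gamma:=\E[\xi_i\xi_i^\top]\preceq\E[y_i^2\phi_i\phi_i^\top]\preceq\gamma\I_d .
\]
We first bound a single product of centered samples.

\begin{lemma}\label{lem::term}
Let $B\subseteq[m]$ have size $u\ge1$. For any fixed actions $(b_i)_{i\in B}$ and any fixed measurable $g:\XX\to[-1,1]$, the random variable
\[
H:=\E_X\Big[g(X)\prod_{i\in B}\ip{\xi_i}{\phi(X,b_i)}\Big]
\]
satisfies $\E H^2\le(\kappa u\sqrt d)^u$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and put $U_i=\phi(X,b_i)$ and $U_i'=\phi(X',b_i)$. Write $H^2$ as an average over $(X,X')$ and integrate out the independent vectors $\xi_i$:
\[
\E H^2=\E\Big[g(X)g(X')\prod_{i\in B}\ip{U_i}{\Gamma U_i'}\Big]
\le\max_{i\in B}\E|\ip{U_i}{\Gamma U_i'}|^u
\le(\gamma\tau_0\sqrt u)^u\max_{i\in B}\E\|U_i'\|^u .
\]
The first inequality uses $|g|\le1$ and AM--GM. The second is \eqref{eq::subg}, applied conditionally on $X'$ with $v=\Gamma U_i'$. By convexity, and \eqref{eq::subg} for the coordinate vectors $e_j$,
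\[
\big(\E\|U_i'\|^u\big)^2\le\E\|U_i'\|^{2u}\le d^{u-1}\sum_{j=1}^d\E\ip{U_i'}{e_j}^{2u}\le(2\tau_0^2ud)^u .
\]
The claim follows because $\kappa=\sqrt2\,\gamma\tau_0^2$.
\end{proof}

\begin{lemma}\label{lem::variance}
If $s=|\alpha|\le m$, then $\E(\hat S_{m,\alpha}-S_\alpha)^2\le\sum_{u=1}^s(e\kappa s^2\sqrt d/m)^u$.
\end{lemma}

\begin{proof}
Substitute $y_i\phi_i=\theta+\xi_i$ in \eqref{eq::estimator} and multiply out. Grouping terms by the set $B$ of samples that contribute $\xi_i$ gives $\hat S_{m,\alpha}=\sum_{B\subseteq[m],\,|B|\le s}F_B$, where
\begin{equation}\label{eq::FB}
F_B:=\binom ms^{-1}\sum_{\ell\in\binom{[m]}s:\ \ell\supseteq B}
\E_X\Big[\prod_{j:\,\ell_j\notin B}z_{a_{(j)}}(X)\prod_{j:\,\ell_j\in B}\ip{\xi_{\ell_j}}{\phi(X,a_{(j)})}\Big].
\end{equation}
Here $F_\emptyset=S_\alpha$. If $B\ne B'$, some index $i$ lies in exactly one of the two sets. The product $F_BF_{B'}$ is then linear in $\xi_i$, so $\E[F_BF_{B'}]=0$.

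Let $|B|=u\ge1$. The fraction of sets $\ell$ that contain $B$ is $\prod_{j=0}^{u-1}\frac{s-j}{m-j}\le(s/m)^u$. The first product in \eqref{eq::FB} lies in $[-1,1]$, so Lemma~\ref{lem::term} applies to each summand. By the triangle inequality, $\|F_B\|_{L^2}\le(s/m)^u(\kappa u\sqrt d)^{u/2}$. Since $\binom mu\le(em/u)^u$,
\[
\E(\hat S_{m,\alpha}-S_\alpha)^2=\sum_{B\ne\emptyset}\E F_B^2
\le\sum_{u=1}^s\Big(\frac{em}u\cdot\frac{s^2}{m^2}\cdot\kappa u\sqrt d\Big)^u
=\sum_{u=1}^s\Big(\frac{e\kappa s^2\sqrt d}{m}\Big)^u . \qedhere
\]
\end{proof}

\subsubsection{Final Bound}

We recall the standard median argument. Let $T_1,\ldots,T_q$ be independent, with $\|T_k-S\|_{L^2}\le v$ for a number $S$. By Chebyshev's inequality, each $T_k$ misses $S$ by more than $4v$ with probability at most $1/16$. The median can do so only if at least $q/2$ of them do. A union bound over subsets of $[q]$ gives
\begin{equation}\label{eq::median}
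\Pr\Big(\big|\median_{k\in[q]}T_k-S\big|>4v\Big)\le2^q\,16^{-q/2}=2^{-q}\le\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm::main}]
Since $q\le49\log(1/\delta)$, we have $m\ge t$ and $m\ge n/(2q)\ge n/(98\log(1/\delta))$. By Lemma~\ref{lem::variance}, for every $k$ and every $|\alpha|\le t$,
\[
\|\hat S^k_{m,\alpha}-S_\alpha\|_{L^2}\le v:=\sum_{u=1}^t\left(\frac{98\,e\kappa t^2\sqrt d}{n}\log(1/\delta)\right)^{u/2}.
\]
The number of such $\alpha$ is $N=\binom{t+K}K\le(et/K+e)^K$. By \eqref{eq::median}, with probability at least $1-N\delta$ every median is within $4v$ of its moment $S_\alpha$. Definition~\ref{def::poly} gives $|V^*-\sum_\alpha c_\alpha S_\alpha|\le\zeta$, so on this event $|V^*-\hat S_n|\le\zeta+4c_{\max}Nv$. As $4\le16^{u/2}$ for $u\ge1$, the theorem holds with $C=16\cdot98\,e\kappa$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec::application}}\label{app::poly}

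For a list $b$ of $u$ actions, let $\partial_b=\prod_i\partial/\partial z_{b_i}$ be the corresponding derivative of order $u$. In the expansion of the estimator \eqref{eq::symmetric}, the role of $g$ in Lemma~\ref{lem::term} is played by the derivatives $\partial_bp_t$. We therefore need an approximator whose derivatives are controlled.

\subsection{A Polynomial Approximator with Small Derivatives}

\begin{lemma}\label{lem::approx}
There is an absolute constant $C_0$ with the following property. For every $\lambda\ge1$ there is a polynomial $p_t$ of degree at most $t=\lceil3K\lambda\rceil$ such that, for all $z\in[-1,1]^K$,
\[
|p_t(z)-\max_az_a|\le\frac{C_0\sqrt K}\lambda,
\qquad
|\partial_bp_t(z)|\le\frac{(2\lambda)^u}\lambda
\quad\text{for every $b$ of length $u\in[t]$.}
\]
\end{lemma}

\begin{proof}
We smooth the maximum and take a Taylor polynomial. Fix a real Schwartz function $h$ on $\R$ with $\int h^2=1$ whose Fourier transform $\int h(x)e^{-i\omega x}dx$ is supported in $[-\frac12,\frac12]$. Plancherel's identity gives $\int(h^{(j)})^2\le4^{-j}$. By the product rule and Cauchy--Schwarz, the density $\psi:=h^2$ satisfies
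\begin{equation}\label{eq::bernstein}
\int|\psi^{(r)}|\le\sum_{j=0}^r\binom rj2^{-j}2^{-(r-j)}=1\qquad\text{for all } r\ge0.
\end{equation}
Let $Z\in\R^K$ have independent coordinates with density $\psi$, and put $f(z):=\E\max_a(z_a+Z_a/\lambda)$. Then
\[
|f(z)-\max_az_a|\le\E\|Z\|/\lambda\le\|Z_1\|_{L^2}\sqrt K/\lambda .
\]
Ties have probability zero, so by dominated convergence $\partial f/\partial z_a$ is the probability that $a$ attains the maximum:
\[
\frac{\partial f}{\partial z_a}(z)=\int_{\{w:\ w_a=\max_cw_c\}}\ \prod_{c\in[K]}\lambda\psi\big(\lambda(w_c-z_c)\big)\,dw .
\]
Differentiating under the integral and using \eqref{eq::bernstein}, we get $|\partial_bf|\le\lambda^{u-1}$ on $\R^K$ for every $b$ of length $u\ge1$.

Let $p_t$ be the Taylor polynomial of $f$ of degree $t$ at the origin. Take $b$ of length $u$ with $0\le u\le t$, and put $r=t+1-u$. Then $\partial_bp_t$ is the Taylor polynomial of $\partial_bf$ of degree $r-1$. The derivatives of $f$ of order $t+1$ are bounded by $\lambda^t$, so Taylor's theorem gives, on $[-1,1]^K$,
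\[
|\partial_bf-\partial_bp_t|\le\frac{\lambda^tK^r}{r!}
=(2\lambda)^{u-1}\,2^{-t}\,\frac{(2K\lambda)^r}{r!}
\le(2\lambda)^{u-1}\,2^{-t}e^{2K\lambda}\le(2\lambda)^{u-1}.
\]
The last step uses $t\ge3K\lambda$ and $e^2<8$. The case $u=0$ proves the first claim with $C_0=\|Z_1\|_{L^2}+\frac12$. For $u\ge1$ we obtain $|\partial_bp_t|\le\lambda^{u-1}+(2\lambda)^{u-1}\le(2\lambda)^u/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm::poly}}

\begin{proof}
Take $p_t$ from Lemma~\ref{lem::approx} with $\lambda=(C_0\sqrt K+4)/\epsilon$. If $C'$ is large enough in terms of $\kappa$, the hypothesis on $n$ ensures that
\[
m\ge2t\qquad\text{and}\qquad m\ge32\,e\kappa K^2\lambda^2\sqrt d .
\]
Fix a batch and let $T=\sum_\alpha c_\alpha\tilde S_{m,\alpha}$. Substitute $y_i\phi_i=\theta+\xi_i$ in \eqref{eq::symmetric} and group terms by the set $B$ of samples that contribute $\xi_i$, as before.

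Let $|B|=u$ and $|\alpha|=s$. The positions of $B$ in an ordered subsample containing it define an injection $\pi:B\to[s]$. Each injection arises from a fraction $1/(m)_u$ of all ordered subsamples. Thus the part of $\tilde S_{m,\alpha}$ indexed by $B$ is
\[
\frac1{(m)_u}\sum_\pi\E_X\Big[\prod_{j\notin\pi(B)}z_{a_{(j)}}(X)\prod_{i\in B}\ip{\xi_i}{\phi(X,a_{(\pi(i))})}\Big].
\]
Fix $b\in[K]^B$. By the product rule, the sum of $\prod_{j\notin\pi(B)}z_{a_{(j)}}$ over the injections with $a_{(\pi(i))}=b_i$ for all $i\in B$ equals $\partial_bz^\alpha$. Both are zero if $u>s$. Summing over $\alpha$ with weights $c_\alpha$, we obtain $T=\sum_{|B|\le t}G_B$, where
\[
G_B:=\frac1{(m)_u}\sum_{b\in[K]^B}\E_X\Big[(\partial_bp_t)(z(X))\prod_{i\in B}\ip{\xi_i}{\phi(X,b_i)}\Big].
\]
Here $G_\emptyset=S:=\E_X\,p_t(z(X))$, and the $G_B$ are orthogonal for the same reason as the $F_B$. For $1\le u\le t$ we have $(m)_u\ge(m/2)^u$, so Assumption~\ref{asmp::bounded} and Lemmas~\ref{lem::term} and~\ref{lem::approx} give
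\[
\|G_B\|_{L^2}\le\Big(\frac{2K}m\Big)^u\,\frac{(2\lambda)^u}\lambda\,(\kappa u\sqrt d)^{u/2}.
\]
Using $\binom mu\le(em/u)^u$ once more,
\[
\E(T-S)^2\le\frac1{\lambda^2}\sum_{u=1}^t\left(\frac{16\,e\kappa K^2\lambda^2\sqrt d}m\right)^u\le\frac1{\lambda^2}.
\]
By \eqref{eq::median}, $|\tilde S_n-S|\le4/\lambda$ with probability at least $1-\delta$. Lemma~\ref{lem::approx} gives $|V^*-S|\le C_0\sqrt K/\lambda$, and these two bounds add up to $\epsilon$.
\end{proof}

\end{document}
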